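# Mode-Seeking Transport Costs: Classification and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance is mode-seeking if the unimodal model closest to a mixture is centered near one of the mixture's components. Li and Farnia (2023) established this property for a class of f-divergences and showed that it fails for Wasserstein distances. We determine which optimal transport costs have it, and for how many modes. A nondecreasing cost $c$ is mode-seeking for all symmetric quasiconcave models exactly when $c(2r)-c(r)$ is bounded. A concave cost is mode-seeking for all symmetric log-concave models exactly when $c(2r)/c(r)\to1$. The Wasserstein distance $W_\rho$ with $0<\rho<1$ satisfies neither condition, yet it is mode-seeking up to a critical number of modes. For log-concave models this number is $(2+o(1))/\sqrt{\rho\ln2}$ as $\rho\to0$. For models of bounded variance it is $\Theta(\rho^{-1}\ln(1/\rho))$ in the plane, $\Theta(1/\rho)$ in every higher dimension, and exactly $\lceil1/(2^{\rho/(2-\rho)}-1)\rceil$ once the dimension reaches that value. For unbounded costs, the guarantees also hold for empirical distributions.

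## 1 INTRODUCTION

Generative adversarial networks fit a model by minimizing a distance to the data distribution, typically an f-divergence (Nowozin et al., 2016) or a transport distance (Arjovsky et al., 2017). When the model cannot represent every mode of the data, the distance decides whether the fit settles on one mode or falls between several.

Li and Farnia (2023) made this distinction rigorous by fitting a symmetric quasiconcave distribution to a mixture of $k$ such distributions. For a weakly mode-seeking f-divergence, the fitted center lies within $C_{f,k}\sigma_{\max}$ of a component center, where $\sigma_{\max}$ is the largest standard deviation of a component. For $W_\rho$ with $0<\rho\le2$ in dimension $d\ge2$, they constructed mixtures whose fit is arbitrarily far from every component.

These two results treat $k$ differently. The guarantee fixes $k$, while the counterexample for $\rho<1$ uses an unspecified large number of modes that depends on $\rho$. Neither result covers costs that grow more slowly than every power. This suggests the following question:

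*Which transport costs are mode-seeking, and how many modes does it take to defeat a Wasserstein distance?*

Our contributions are as follows:

- We give necessary and sufficient conditions for a transport cost to be mode-seeking, for quasiconcave models and for log-concave models.
- We find the number of modes that $W_\rho$ can handle with log-concave models, including the leading constant.
- We find the corresponding number for models of bounded variance, exactly in high dimension and up to a constant factor in every dimension.
- We extend the guarantees for unbounded costs to $n$ samples, with failure probability at most $1/n$ in every dimension.

## 2 RELATED WORKS

Minka (2005) discussed zero-forcing divergences, and Shannon et al. (2020) described f-divergences through their tail weights. The closest work to ours is Li and Farnia (2023). We adopt their setting and use one of their anti-concentration bounds. They also introduced the reduction to point masses, and observed that on the line the best point mass under $W_\rho$, $\rho<1$, is an atom of the data. We know of no earlier classification of mode-seeking transport costs, nor of earlier sharp bounds on the number of modes.

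The structure of optimal plans for concave costs was studied by Gangbo and McCann (1996) and McCann (1999). In robust statistics, Huber (1984) related the growth of a loss function to the breakdown point of its M-estimator. Mizera and Müller (1999) showed that slow variation gives the highest breakdown point in fixed-design regression. Their condition is the closest precedent for (TC2) below. However, breakdown results assume a majority of good observations. Here no mode need hold a majority, and the model can spread its mass over several modes.

Minimizing $\sum_iw_i|x-z_i|^\rho$ is the generalized Weber problem, whose numerical solution was studied by Cooper (1968), Morris (1981) and Chen (1984). Theorem 5.2 determines how many points are needed before its solution can leave the set $\{z_i\}$.

## 3 PRELIMINARIES

### 3.1 Transport costs

A *cost* is a nondecreasing function $c:[0,\infty)\to[0,\infty)$, not identically zero, with $c(0)=0$. With $|\cdot|$ denoting the Euclidean norm on $\mathbb R^d$, let
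$$W_c(P,Q):=\inf\mathbb E\,c(|X-Y|),$$
where the infimum is over couplings of $X\sim P$ and $Y\sim Q$. For $c(r)=r^\rho$ with $0<\rho\le1$, this is $W_\rho$.

### 3.2 Model families

A density is *symmetric quasiconcave* if it is symmetric about a center and its superlevel sets are convex. We consider three families:

- QC: the symmetric quasiconcave densities with finite second moments.
- LC: the symmetric log-concave densities, which include all Gaussians.
- BV: the members of QC whose covariance matrix has largest eigenvalue at most 1.

For a mixture $P=\sum_iw_ip_i$, let $\mu_i$ be the center of $p_i$, and let $\sigma_{\max}^2$ be the largest covariance eigenvalue among the $p_i$.

**Definition 3.1.** Fix $d$. We call $W_c$ *$k$-mode-seeking on a family $\mathcal F$* if there is $C<\infty$ with the following property. For every $\mathcal P\subseteq\mathcal F$ and every mixture $P$ of at most $k$ members of $\mathcal P$ with $\sigma_{\max}\le1$, each $Q\in\operatorname{argmin}_{Q\in\mathcal P}W_c(P,Q)$ has a center $\mu_Q$ satisfying
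$$\min_i|\mu_Q-\mu_i|\le C.$$

The constant may depend on $c$, $k$ and $d$, but not on the class $\mathcal P$, the weights or the centers. For power costs on QC and LC, rescaling gives the bound $C\sigma_{\max}$ for arbitrary $\sigma_{\max}$. This is the weak mode-seeking guarantee of Li and Farnia (2023, Theorem 4.3), except that $C$ may depend on $d$. The family BV is the setting of their negative result (their Theorem 5.2).

## 4 MODE-SEEKING TRANSPORT COSTS

Two growth conditions govern the answer:

- **(TC1)** $\sup_{r>0}\,\big(c(2r)-c(r)\big)<\infty$.
- **(TC2)** $\lim_{r\to\infty}c(2r)/c(r)=1$.

Bounded costs satisfy TC1, as do $\ln(1+r)$ and $\ln(1+r^2)$. The concave cost $\ln^2(e+r)-1$ satisfies only TC2. Powers satisfy neither.

**Theorem 4.1.** *Fix $d\ge1$ and $k\ge3$. For any cost $c$, $W_c$ is $k$-mode-seeking on QC if and only if TC1 holds.*

The proof is in Appendix B. A quasiconcave model can combine a narrow spike near one mode with a long slab that reaches the others. The slab shortens the remaining transport distances by a constant factor, which saves about $c(2r)-c(r)$. If this saving is unbounded, it pays for an arbitrary misplacement of the spike.

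Log-concavity excludes such models, so more costs become mode-seeking.

**Theorem 4.2.** *Fix $d\ge1$. For any concave cost $c$, $W_c$ is $k$-mode-seeking on LC for every $k$ if and only if TC2 holds.*

The proof is in Appendix C.

## 5 WASSERSTEIN DISTANCES

Let $0<\rho<1$. The *mode capacity* $k_{\mathcal F}(\rho,d)$ is the supremum of the $k$ for which $W_\rho$ is $k$-mode-seeking on $\mathcal F$.

**Theorem 5.1.** *For every $d\ge1$, we have $k_{\rm QC}(\rho,d)=1$ and*
$$\frac{2}{\sqrt{\rho\ln2}}-C\ln\frac2\rho\ \le\ k_{\rm LC}(\rho,d)\ \le\ \frac{2}{\sqrt{\rho\ln2}}+10,$$
*where $C$ is an absolute constant. The upper bound holds even when all components and models are Gaussian.*

The proof is in Appendix C. To see where the constant comes from, consider a cluster of $n$ equal modes with total weight $u$. Collapsing onto one of them saves a fraction $1/n$ of the cluster's cost. A wide model can instead serve each mode from a tiny neighborhood, which saves a fraction of about $\rho\ln(1/u)$. Each of the other $k-n$ modes, if placed far enough away, can almost halve $u$ without becoming the best mode itself. The two strategies therefore tie when $\rho\,n(k-n)\ln2\approx1$, and the worst case is $n\approx k/2$.

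For BV the question becomes geometric. Let $N_d(\rho)$ be the least number of points $z_i\in\mathbb R^d$, with positive weights $w_i$, for which $\sum_iw_i|x-z_i|^\rho$ has a global minimizer outside $\{z_i\}$. Li and Farnia (2023, Section 5) showed that $N_1(\rho)=\infty$ and that $N_d(\rho)<\infty$ for $d\ge2$. Define
$$\kappa(\rho):=\left\lceil\frac1{2^{\rho/(2-\rho)}-1}\right\rceil\ \ge\ \frac1\rho .$$

**Theorem 5.2.** *We have $k_{\rm BV}(\rho,d)=N_d(\rho)-1$. Moreover:*

1. *$k_{\rm BV}(\rho,d)\ge\kappa(\rho)$ for all $d$, with equality when $d\ge\kappa(\rho)$.*
2. *$k_{\rm BV}(\rho,d)\le8/\rho+2$ for all $d\ge3$.*
3. *$k_{\rm BV}(\rho,2)=\Theta(\rho^{-1}\ln(1/\rho))$ as $\rho\to0$.*

The proof is in Appendix D. For example, $W_{1/2}$ is mode-seeking on BV for four modes in every dimension, and fails for five modes in $\mathbb R^4$. In high dimension, no choice of positions and weights does better than the regular simplex with equal weights.

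Table 1: Mode capacity of $W_\rho$ as $\rho\to0$.

| Family | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| QC | $1$ | $1$ | $1$ |
| LC | $\sim2/\sqrt{\rho\ln2}$ | $\sim2/\sqrt{\rho\ln2}$ | $\sim2/\sqrt{\rho\ln2}$ |
| BV | $\infty$ | $\Theta(\rho^{-1}\ln(1/\rho))$ | $\Theta(1/\rho)$ |

## 6 EMPIRICAL DISTRIBUTIONS

To handle samples, Li and Farnia (2023, Theorem 6.1) use a hybrid of an f-divergence and $W_1$. Their bound on the failure probability decays as $n^{-1/d}$ for $d\ge3$ and grows with the spread of the mixture. Unbounded transport costs can be applied to samples directly.

**Theorem 6.1.** *Suppose that $c$ is unbounded and that $W_c$ is $k$-mode-seeking on $\mathcal F$ by one of the theorems above. Take $\mathcal P$ and $P$ as in Definition 3.1, and let $\hat P$ be the empirical distribution of $n$ independent samples from $P$. With probability at least $1-1/n$, every minimizer $Q$ of $W_c(\hat P,\cdot)$ over $\mathcal P$ satisfies $\min_i|\mu_Q-\mu_i|\le C_{c,k,d}$.*

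The proof is in Appendix A. The failure probability depends neither on the dimension nor on the distances between modes. The price is a large, dimension-dependent radius. For $W_\rho$ on LC, Lemma C.1 gives the radius $2(3\cdot8^k)^{1/\rho}\sqrt d$.

## 7 CONCLUSION

Logarithmic growth is the exact boundary for mode-seeking transport with quasiconcave models, and slow variation is the boundary for concave costs with log-concave models. Power costs lie beyond both boundaries, but remain mode-seeking up to the capacities in Table 1.

These are worst-case statements about global minimizers over arbitrary model classes, and a particular class may have a larger capacity. We have not optimized the radii. The leading constant of $k_{\rm BV}(\rho,d)$ for fixed $d\ge2$ remains open.

## A APPENDIX – REDUCTIONS AND PROOF OF THEOREM 6.1

For $\Pi=\sum_iw_i\delta_{z_i}$, write
$$F(x):=W_c(\Pi,\delta_x)=\sum_iw_ic(|x-z_i|),\qquad M_j:=\sum_{i\le j}w_i,\qquad\tau:=2\sqrt d.$$
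In the positive results we take $z_i=\mu_i$. We bound $\min_i|\mu_Q-z_i|$, uniformly in the weights, assuming only that some distribution $P'$ satisfies
$$W_1(P',\Pi)\le\tau,\qquad W_c(P',Q)\le\min_jW_c(P',p_j).\tag{1}$$
When $c$ is bounded we also require $P'=P$. Since $W_1(p_i,\delta_{\mu_i})\le\sqrt d$, the setting of Definition 3.1 satisfies (1) with $P'=P$.

*Proof of Theorem 6.1.* Let $\Pi$ carry the empirical proportions of the components. The distance from a sample to its component center has second moment at most $d$. By Chebyshev's inequality, the average of these distances exceeds $2\sqrt d$ with probability at most $1/n$. Otherwise (1) holds with $P'=\hat P$, and the bounds of Appendices B–D apply. □

A concave cost is subadditive, so $W_c$ satisfies the triangle inequality. Jensen's inequality gives $W_c\le c(W_1)$. Hence, for concave $c$, (1) implies
$$W_c(\Pi,Q)\le\min_jF(z_j)+3c(\tau).\tag{2}$$
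For $0<\rho<1$ we also use the elementary bound
$$\big||z-x|^\rho-|z|^\rho\big|\le\min\{|x|^\rho,\ |z|^{\rho-1}|x|\}.\tag{3}$$

For the negative results on $W_\rho$, let $\Pi$ have at most $k$ atoms, none at 0. Call $Q$ a *rival* if it is centered at 0 and $W_\rho(\Pi,Q)<\min_jF(z_j)$.

**Lemma A.1.** *If QC or LC contains a rival, then $W_\rho$ is not $k$-mode-seeking on that family. If $\mathcal N(0,t^2I_d)$ is a rival for all small $t>0$, then $W_\rho$ is not $k$-mode-seeking on BV.*

*Proof.* Put $p_i=\mathcal N(z_i,\eta^2I_d)$ and $\mathcal P=\{Q,p_1,p_2,\dots\}$. By the triangle inequality, $Q$ is the unique minimizer for all small $\eta$. For the first claim, dilate by $1/\eta$ and let $\eta\to0$. For the second, take $\eta\le t$, dilate by $1/t$ and let $t\to0$. □

## B APPENDIX – PROOF OF THEOREM 4.1

**Sufficiency.** Translate so that $\mu_Q=0$. Order the distances $r_i=|z_i|$ increasingly, and put $r=r_1$. We show that (1) fails for large $r$. All error terms are uniform as $r\to\infty$, with $c,k,d$ fixed.

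Let $A=\sup_{t\ge\sqrt r}(c(2t)-c(t))$. Then $A=o(c(r))$, because $A$ is bounded by TC1 and tends to 0 if $c$ is bounded. Repeated doubling gives $c(t)=O(\ln t)$ as $t\to\infty$, and
$$c(t')\le c(t)+A\big(1+\log_2^+(t'/t)\big)\qquad(t\ge\sqrt r,\ t'\ge0).\tag{4}$$

Take any coupling $(X,Y)$ of $P'$ and $Q$. Adjoin a label $I$ with law $(w_i)$ such that $V=|X-z_I|$ has $\mathbb EV\le\tau$. Proposition C.1 of Li and Farnia (2023) states that $\mathbb P(|\langle a,Y\rangle-t|\le s)\le s/t$ for $a\ne0$ and $s,t>0$. Therefore
$$\mathbb P(|Y-z_i|\le s)\le s/r_i.$$
It follows that $U=\min_i|Y-z_i|/r_i$ satisfies $\mathbb P(U\le t)\le kt$, so $\mathbb E\log_2^+(1/U)\le\log_2(ek)$.

The event $B_i=\{V>\sqrt{r_i}\}\cup\{|Y-z_i|\le2\sqrt{r_i}\}$ has probability at most $(\tau+2)/\sqrt{r_i}$. On $\{I=i\}\setminus B_i$ we have $|X-Y|\ge\max\{\sqrt r,Ur_i/2\}$. By (4),
$$\begin{aligned}
W_c(P',Q)&\ge\sum_iw_ic(r_i)-A\big(2+\log_2(ek)\big)-(\tau+2)\sum_i\frac{c(r_i)}{\sqrt{r_i}}\\
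&=\sum_iw_ic(r_i)-o(c(r)).
\end{aligned}$$

Next couple $X\sim P'$ with $Y'\sim p_j$, and let $V'=|Y'-z_j|$. On $\{I=i\}$ with $i\ne j$, (4) gives
$$c(|X-Y'|)\le c(\max\{r_i,r_j\})+A\Big(1+\log_2\big(2+(V+V')/r\big)\Big).$$
The last term has expectation at most $3A$ once $r\ge\tau$. If $c$ is unbounded, the event $\{I=j\}$ contributes at most $\mathbb Ec(V+V')=O(1)=o(c(r))$. If $c$ is bounded, then $P'=P$, so we may take $I$ to be the mixture label and set $Y'=X$ on this event. In both cases,
$$W_c(P',p_j)\le\sum_iw_ic(r_i)-(w_j-M_{j-1})c(r_j)+o(c(r)).$$

Some $j$ has $w_j-M_{j-1}\ge2^{-k}$. Otherwise $M_j<2M_{j-1}+2^{-k}$ for all $j$, and the weights would sum to less than 1. For this $j$,
$$W_c(P',Q)-W_c(P',p_j)\ge(2^{-k}-o(1))\,c(r),$$
which contradicts (1) for large $r$.

**Necessity.** Let $K=[-h,h]^d$ be the cube of diameter 1. Fix $a\ge2$ and take $r\ge\max\{10,a+1\}$. Let the three components be uniform on $K$ and on $K+(a\pm2r)e_1$, with weights $\frac12,\frac14,\frac14$. Put
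$$Q=\tfrac12\operatorname{Unif}(K+ae_1)+\tfrac12\operatorname{Unif}\big([a-3r,a+3r]\times[-h,h]^{d-1}\big).$$
The two boxes are nested and concentric, so $Q\in{\rm QC}$. Its center is at distance $a$ from the nearest component center.

Translate the small box onto $K$, and send each half of the long box to the nearer outer component. The mass of the long box moves by at most $2r+1$, and at least a fraction $2(r-1)/(3r)\ge3/5$ of it moves by at most $r$. Hence
$$W_c(P,Q)\le\tfrac12c(a)+\tfrac3{10}c(r)+\tfrac15c(2r+1).$$
The distances between the supports give $W_c(P,p_j)\ge\frac14c(r)+\frac14c(2r+1)$ for every $j$.

If TC1 fails, we can choose $r$ with $c(2r)-c(r)>10c(a)$. Then $Q$ is the unique minimizer over $\{Q,p_1,p_2,p_3\}$. Since $a$ was arbitrary, $W_c$ is not 3-mode-seeking. □

## C APPENDIX – PROOFS OF THEOREMS 4.2 AND 5.1

Let $Y\sim Q\in{\rm LC}$ be centered at 0, and choose $s$ with $\mathbb P(|Y|\le s)=2/3$. We use two known dimension-free estimates:
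$$\mathbb P(|Y|>ts)\le2^{-t/2}\quad(t\ge1),\qquad\mathbb P(|Y-z|\le ts)\le C_0t\quad(t>0,\ z\in\mathbb R^d),\tag{5}$$
where $C_0\ge1$ is absolute. The first is due to Borell (1974). The second is due to Latała (1999) for $z=0$, and extends to all $z$ by the inequality of Anderson (1955).

**Lemma C.1.** *There is an absolute constant $C_1$ with the following property. Let $k\ge2$ and*
$$\frac1\rho\ge\frac{\ln2}4k^2+C_1k\ln k.$$
*Let $c$ be a concave cost with $c(r)/r^\rho$ nonincreasing. For every $\Pi$ with at most $k$ atoms and every $Q\in{\rm LC}$ centered at 0, some $j$ satisfies*
$$W_c(\Pi,Q)-F(z_j)\ge8^{-k}c(|z_j|).$$

*Proof.* By repeating atoms, assume that there are exactly $k$. Put
$$\theta=8^{-k},\qquad S=16ks,\qquad R_i=\max\{|z_i|,S\},\qquad b_i=w_ic(R_i)/R_i.$$
Order the atoms so that $b_1\ge\dots\ge b_k$. Call $i$ *near* if $|z_i|\le S$ and *far* otherwise, and let $n$ be the number of near indices.

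*Step 1: the cost of an atom.* We have $|z_i-z_j|\le R_i+R_j$ and
$$c(R_i+R_j)-c(R_i)\le\min\{c(R_j),\ \rho\,c(R_i)R_j/R_i\}.$$
Use the first bound for $i<j$, and the second together with $b_i\le b_j$ for $i>j$. This gives
$$F(z_j)\le\sum_iw_ic(R_i)-\big((1-\rho k)w_j-M_{j-1}\big)c(R_j).\tag{6}$$

*Step 2: the cost of $Q$.* Take any coupling $(z_I,Y)$ of $\Pi$ and $Q$, and first let $i$ be far. If $|Y|\le S/2$, then
$$c(|z_i-Y|)\ge\big(1-S/(2R_i)\big)^\rho c(R_i)\ge(1-\rho S/R_i)\,c(R_i).$$
If $|Y|>S/2$, then $c(|z_i-Y|)\ge c(R_i)-c(|Y|)\ge c(R_i)-2|Y|c(S)/S$. By (5),
$$\mathbb E\big[2|Y|/S;\ |Y|>S/2\big]\le2\cdot16^{-k}\le\theta.$$

If $i$ is near, then $c(|z_i-Y|)\ge c(S)\big(1-\rho\ln^+(S/|z_i-Y|)\big)$. With $B=16C_0k$, (5) gives
$$\mathbb E\big[\ln^+(S/|z_i-Y|);\ I=i\big]\le\int_0^\infty\min\{w_i,Be^{-u}\}\,du=w_i\ln(eB/w_i).$$
Writing $H=\rho\sum_{i\text{ near}}w_i\ln(eB/w_i)$, we obtain
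$$W_c(\Pi,Q)\ge\sum_iw_ic(R_i)-\rho S\sum_ib_i-(\theta+H)c(S).\tag{7}$$

For $i<j$, concavity gives $Sb_i\le w_ic(S)\le w_ic(R_j)$. For $i\ge j$, we have $Sb_i\le R_jb_j=w_jc(R_j)$. Subtracting (6) from (7) therefore yields
$$\frac{W_c(\Pi,Q)-F(z_j)}{c(R_j)}\ge(1-2\rho k)w_j-(1+\rho)M_{j-1}-\theta-H.\tag{8}$$

*Step 3: growth of the weights.* Suppose the lemma fails. Then the left side of (8) is less than $\theta$ for every $j$, so
$$w_j\le\lambda(M_{j-1}+G),\qquad G:=H+2\theta,\qquad\lambda:=\frac{1+\rho}{1-2\rho k}.$$
For large $C_1$ we have $\lambda\le2$ and $\lambda=1+O(1/k)$. Here and below, the implied constants do not depend on $C_1$.

If $i$ is near, then $w_ic(S)/S=b_i\le b_1\le w_1c(S)/S$, so $w_i\le w_1\le\lambda G$. Thus the sequence $M_j+G$ increases by at most $\lambda G$ at a near index, and by a factor of at most $1+\lambda$ at any index. Consequently
$$G\ge3^{-k},\qquad1\le(1+\lambda)^{k-n}(1+n\lambda)G.$$
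The first inequality gives $2\theta\le G/k$, so $H\ge(1-1/k)G$. The second gives $\ln^+(1/G)\le(k-n)\ln2+O(\ln k)$.

The function $w\ln(eB/w)$ increases on $(0,1]$, and near weights are at most $\min\{1,\lambda G\}$. Hence
$$(1-1/k)G\le H\le\rho\,n\lambda G\big((k-n)\ln2+O(\ln k)\big).$$
Since $n(k-n)\le k^2/4$, this implies $1/\rho\le\frac{\ln2}4k^2+O(k\ln k)$, a contradiction for large $C_1$. □

*Proof of Theorem 4.2.* Assume TC2. Bounded costs are covered by Theorem 4.1, so let $c$ be unbounded. Its right derivative satisfies $rc'(r)\le2(c(r)-c(r/2))=o(c(r))$.

Given $k$, choose $\rho$ as in Lemma C.1, and choose $r_0$ such that $rc'(r)\le\rho c(r)$ for $r\ge r_0$. Define $\tilde c(r)=c(r_0)(r/r_0)^\rho$ for $r\le r_0$, and $\tilde c=c$ elsewhere. Then $\tilde c$ satisfies the hypotheses of the lemma, and $|c-\tilde c|\le c(r_0)$. The lemma and (2) give an index $j$ with
$$8^{-k}\tilde c(|\mu_Q-z_j|)\le3c(\tau)+2c(r_0).$$
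As $\tilde c$ is unbounded, this bounds $|\mu_Q-z_j|$.

If TC2 fails, then $c$ is unbounded, and for some $\gamma<1$ there are arbitrarily large $r$ with $c(r)\le\gamma c(2r)$. Choose an even $k$ with $1-1/k>\gamma$. With $K$ as in Appendix B, take equally weighted components uniform on $K+(2i-k-1)re_1$, for $1\le i\le k$. Let $Q$ be uniform on $[-kr,kr]\times[-h,h]^{d-1}$. Then
$$W_c(P,Q)\le\gamma c(2r)+c(1),\qquad W_c(P,p_j)\ge(1-1/k)c(2r)-c(1).$$
For large $r$, the model $Q$ beats every component, and its center is at distance $r$ from the nearest component center. □

*Proof of Theorem 5.1.* The case $k=1$ is trivial for every family, since the minimizer is $P$ itself.

For QC, work on the first coordinate axis. Take $\Pi=\frac12(\delta_0+\delta_1)$ and $Q=\frac12\delta_0+\frac12\operatorname{Unif}[-1,1]$. Then
$$W_\rho(\Pi,Q)\le\frac{2^\rho}{2(1+\rho)}<\frac12=\min_jF(z_j).$$
The inequality stays strict if we thicken the two parts of $Q$ into nested boxes and shift $\Pi$ slightly. Lemma A.1 gives $k_{\rm QC}=1$.

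For LC, put $x=2/\sqrt{\rho\ln2}$. If $2\le k\le x-C'\ln x$ for a large absolute constant $C'$, then $\frac{\ln2}4(x^2-k^2)\ge C_1k\ln k$. Lemma C.1 and (2) give $\min_j|\mu_Q-z_j|^\rho\le3\cdot8^k\tau^\rho$. This proves the lower bound.

Now let $k\ge x+10$, $n=\lceil k/2\rceil$ and $m=\lfloor k/2\rfloor$. Since $(n-1)(m\ln2-\ln20)>\frac{\ln2}4(k-10)^2$, there is $\beta\in(1,2)$ with
$$\rho(n-1)(m\ln\beta-\ln20)\ge1.\tag{9}$$
On the line, place atoms of weight $\epsilon=\beta^{-m}/n$ at $1/n,2/n,\dots,1$. For $1\le l\le m$, place an atom of weight $(\beta-1)\beta^{l-1-m}$ at $\Gamma^l$, where $\Gamma\to\infty$. These weights sum to 1. Let $\Phi$ be the contribution of the $m$ distant atoms to $F(0)$. By (3),
$$F(i/n)\ge\Phi+(n-1)\epsilon n^{-\rho}-o(1),$$
$$F(\Gamma^l)-F(0)=\Gamma^{l\rho}\big((2-\beta)\beta^{l-1-m}+o(1)\big)\to\infty.$$

Take $Q=\mathcal N(0,1)$, whose density exceeds $1/20$ on $[0,2]$. Each point $i/n$ is the center of an interval of $Q$-mass $\epsilon$ and radius at most $10\epsilon$. These intervals are disjoint because $\beta^m>20$. Send each interval to its center and the remaining mass to the distant atoms. By (3),
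$$W_\rho(\Pi,Q)\le\Phi+n\epsilon n^{-\rho}(10\beta^{-m})^\rho+o(1).$$
By (9), $(10\beta^{-m})^\rho\le e^{-1/(n-1)}<(n-1)/n$, so $Q$ is a rival for large $\Gamma$. For $d>1$, give $Q$ a small variance in the other coordinates. Lemma A.1 completes the proof. □

## D APPENDIX – PROOF OF THEOREM 5.2

### D.1 Reduction to point masses

Suppose $k<N_d(\rho)$. We claim that some $\theta>0$ satisfies
$$F(x)-\min F\ge\theta\min_i|x-z_i|^\rho\tag{10}$$
for all $x$ and all $\Pi$ with at most $k$ atoms.

Otherwise there is a sequence of configurations, with no atom at 0, for which $F(0)-\min F=o(\min_i|z_i|^\rho)$. Pass to a subsequence along which the weights converge, and let $J$ index the positive limits. Rescale so that $\min_{i\in J}|z_i|=1$, which gives $F(0)-\min F\to0$. Along a further subsequence, each $z_i$ with $i\in J$ converges or escapes to infinity, and at least one converges.

For fixed $x$, (3) shows that atoms outside $J$ and escaping atoms contribute $o(1)$ to $F(x)-F(0)$. The remaining atoms thus converge to a configuration for which 0 is a global minimizer but not an atom. This contradicts $k<N_d(\rho)$ and proves (10).

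For $Q\in{\rm BV}$, (2) gives $F(\mu_Q)\le\min_jF(z_j)+4\tau^\rho=\min F+4\tau^\rho$. By (10), $W_\rho$ is $k$-mode-seeking on BV.

Conversely, suppose that 0 minimizes $F$ and is not an atom. The gradients $g_i$ of $|x-z_i|^\rho$ at 0 are nonzero and satisfy $\sum_iw_ig_i=0$. Hence $\langle g_I,e\rangle$ is nonconstant for some unit vector $e$. Let $G$ be a standard Gaussian vector whose component along $e$ is coupled antitonically with $\langle g_I,e\rangle$, and whose orthogonal part is independent of both. Then $\mathbb E\langle g_I,G\rangle<0$. By (3) and dominated convergence,
$$\mathbb E|tG-z_I|^\rho=F(0)+t\,\mathbb E\langle g_I,G\rangle+o(t)<\min_jF(z_j)$$
for small $t>0$. Lemma A.1 applies, and so $k_{\rm BV}=N_d-1$.

To bound $N_d$ from above, it suffices to find nonzero atoms with $F(z_j)\ge F(0)$ for all $j$. Indeed, if an atom is then a global minimizer, so is 0.

### D.2 The simplex is extremal

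Put $\alpha=\rho/2$, $q=1/(1-\alpha)\in(1,2)$ and $m=2^{q-1}-1$, so that $\kappa(\rho)=\lceil1/m\rceil$. We need the inequality
$$(2\cosh u)^q\le2\cosh(qu)+2m,\tag{11}$$
which appears in an equivalent form in Jameson (2014). It is an equality at $u=0$. For $u>0$ and $x=e^{-2u}$, the left side minus the right side has derivative
$$qe^{qu}\big((1-x)(1+x)^{q-1}+x\cdot x^{q-1}-1\big).$$
This is nonpositive by concavity of $y\mapsto y^{q-1}$, which proves (11).

Apply (11) with $u=(1-\alpha)t$, and then the weighted AM–GM inequality. For $|\gamma|\le1$ we get
$$2\cosh((1-\alpha)t)\,(2\cosh t-2\gamma)^\alpha-2\cosh t\le2\big((1-\alpha)m-\alpha\gamma\big).\tag{12}$$

Suppose that 0 minimizes $F$ and is not one of the $k$ atoms. Put $r_i=|z_i|$, $u_i=z_i/r_i$ and $b_i=w_ir_i^{\rho-1}$. Consider
$$\Sigma:=\sum_jw_jr_j^{\rho-2}\big(F(z_j)-F(0)\big)\ge0,$$
and expand it as a double sum. The diagonal terms total $-\sum_ib_i^2$. For $i\ne j$, set $e^t=r_i/r_j$ and $\gamma=\langle u_i,u_j\rangle$, so that $|z_i-z_j|^2=r_ir_j(2\cosh t-2\gamma)$. The terms $(i,j)$ and $(j,i)$ together equal $b_ib_j$ times the left side of (12). Therefore
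$$\begin{aligned}
0\le\Sigma&\le(1-\alpha)\Big(m\sum_{i\ne j}b_ib_j-\sum_ib_i^2\Big)-\alpha\Big|\sum_ib_iu_i\Big|^2\\
&\le(1-\alpha)\big((k-1)m-1\big)\sum_ib_i^2.
\end{aligned}$$
Thus $k-1\ge1/m$, and $N_d\ge\kappa+1$.

If $d\ge\kappa$, take a regular simplex with $k=\kappa+1$ equally weighted vertices on the unit sphere. Then $F(0)=1$, and $F(z_j)=2^\alpha(1-1/k)^{1-\alpha}\ge1$ because $(k-1)m\ge1$. This proves part 1.

### D.3 Dimension three

In $\mathbb C\times\mathbb R$, give equal weights to the $2n$ unit vectors $(\frac{\sqrt3}2\omega,\pm\frac12)$ with $\omega^n=1$. The distances from any one of them to the others have product
$$n\Big(\frac{\sqrt3}2\Big)^{n-1}\Big(\Big(\frac32\Big)^n-\Big(\frac12\Big)^n\Big)>\Big(\frac{3\sqrt3}4\Big)^n>e^{n/4}\qquad(n\ge2).$$
By AM–GM, $F(z_j)>(1-\frac1{2n})e^{\rho/8}$. This exceeds $F(0)=1$ when $2n-1\ge8/\rho$. Hence $N_d\le8/\rho+3$ for $d\ge3$, which proves part 2.

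### D.4 The plane

Identify $\mathbb R^2$ with $\mathbb C$ and let $\rho$ be small. With $v_i=w_i|z_i|^\rho$, write
$$D(x):=F(x)-F(0)=\sum_iv_i\big(|1-x/z_i|^\rho-1\big).$$
Normalizing the weights does not affect the minimizers, so the $v_i$ may be any positive numbers.

**Upper bound.** Let $n=\lceil100/\rho\rceil$ and $L=\lceil\ln(6/\rho^2)\rceil$. We use $L+1$ concentric regular $n$-gons:
$$D(x)=\sum_{l=0}^Le^{-3l}f(e^lx),\qquad f(x):=\frac1n\sum_{\omega^n=1}|1-x\omega|^\rho-1.$$
The average of $\ln|1-x\omega|$ is $n^{-1}\ln|1-x^n|$. Hence $e^y\ge1+y$ gives $f(x)\ge\rho/2$ for $x\ge e$. Since $\prod_{\omega\ne1}|1-\omega|=n$, AM–GM gives $f(1)\ge-1/n$. For $0<x\le1/e$, use $e^y\ge1+y+y^2/3$, valid for $y\ge-1$, and keep the quadratic term only for $\omega=1$. This gives $f(x)\ge\rho^2x^2/(3n)-e^{-n}$.

By symmetry it suffices to evaluate $D$ at the atoms $e^{-j}$:
$$D(e^{-j})\ge e^{-3j}\Big(\frac{\rho}{2e^3}-\frac1n\Big)-2e^{-n}\quad(j<L),\qquad D(e^{-L})\ge\frac{\rho^2e^{-2L}}{3n}-\frac{e^{-3L}}n-2e^{-n}.$$
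Each bound is at least $e^{-3L}/n-2e^{-n}$, which is positive for small $\rho$. Hence $N_2\le n(L+1)=O(\rho^{-1}\ln(1/\rho))$.

**Lower bound.** Below, $C$ denotes absolute constants. Let $\Omega\ni0$ be a bounded simply connected domain. Put $R=\operatorname{dist}(0,\partial\Omega)$, and let $\xi$ be the exit point of Brownian motion started at 0. The Beurling estimate (Lawler, 2005, Section 3.8) gives
$$\mathbb P(|\xi|>r)\le C(R/r)^{1/2},\qquad\mathbb P(|\xi-z|\le\epsilon|z|)\le C\epsilon^{1/2}\quad(z\ne0).\tag{13}$$

For $z\notin\partial\Omega\cup\{0\}$, put $X=\ln|1-\xi/z|$ and $g(z)=\mathbb EX$. Inside $\Omega$, $g$ is the Green function with pole 0, and outside $\overline\Omega$ it vanishes. We have $g(z)\le\mathbb E\ln(1+|\xi|/|z|)$. Apply the first bound in (13), and then apply it again with 0 and $z$ exchanged, using the symmetry of the Green function. For $z\in\Omega$ this gives
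$$g(z)\le C+\ln^+(R/|z|),\qquad g(z)\le C\big(\operatorname{dist}(z,\partial\Omega)/|z|\big)^{1/2}.\tag{14}$$

For $u>0$ we also have
$$\mathbb P(|X|>u)\le C(R/|z|)^{1/4}(e^u-1)^{-1/4}.$$
For the upper tail, take the square root of the first bound in (13) with $r=(e^u-1)|z|$. For the lower tail, take the geometric mean of the two bounds, with $r=(1-e^{-u})|z|$ and $\epsilon=e^{-u}$. Since $e^{\rho X}\le1+\rho X+\rho^2X^2e^{|X|/8}$ for $\rho\le1/8$, it follows that
$$\mathbb E|1-\xi/z|^\rho-1\le\rho g(z)+C\rho^2(R/|z|)^{1/4}.\tag{15}$$

Now suppose that $D\ge0$ for a configuration of $k$ distinct nonzero atoms. Put $\Lambda=\ln(1/\rho)$. We show that $k\ge\Lambda/(C\rho)$, and we may assume $k\le\Lambda/\rho$. Let the index 1 maximize $v_i|z_i|^{-1/4}$. Rescale the plane and the weights so that $|z_1|=v_1=1$. Then $v_i\le|z_i|^{1/4}$ for all $i$.

*Step 1: sublevel sets.* For $0<t<1$, let $\Omega_t$ be the component of $\{D<t\}$ containing 0. Let $R(t)$ and $g_t$ be the corresponding $R$ and $g$. The function $D$ is subharmonic and tends to infinity, so $\Omega_t$ is bounded and simply connected. No atom lies on $\partial\Omega_t$, because atoms are strict local minima of $D$.

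If $\Omega_t$ contains the open disc of radius $\epsilon|z_i|$ about $z_i$, averaging $D$ over its boundary gives
$$t\ge D(z_i)+v_i\epsilon^\rho\ge v_i\epsilon^\rho.\tag{16}$$
Taking $\epsilon=1$ shows that $R(t)\le2|z_i|$ whenever $t<v_i$. In particular, $R(t)\le2$.

In the other direction, $(1+y)^\rho\le1+4\rho y^{1/4}$ gives $D(x)\le4\rho k|x|^{1/4}$. Hence $R(t)\ge(t/(4\Lambda))^4$.

Finally, $D=t$ on $\partial\Omega_t$, so (15) gives
$$t\le\rho\sum_iv_ig_t(z_i)+C\rho^2k.\tag{17}$$

*Step 2: good levels.* For integers $l\ge1$, put $x_l=\ln R(e^{-l})+8l$. By Step 1 and the monotonicity of $R$,
$$x_1\le9,\qquad x_{l+1}\le x_l+8,\qquad x_l\ge4l-4\ln(4\Lambda).$$
Call $l$ *good* if $x_l\le x_{l'}$ for all $l'\ge l$. The sequence $\min_{l'\ge l}x_{l'}$ increases from $l$ to $l+1$ only if $l$ is good, and then by at most 8. The number of good $l\le\Lambda/2$ is therefore at least
$$\big(2\Lambda-4\ln(4\Lambda)-9\big)/8\ge\Lambda/5.$$

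*Step 3: summing over levels.* Let $t=e^{-l}$ for a good $l\le\Lambda/2$. Then $t\ge\sqrt\rho$, so the last term in (17) is at most $t/2$.

If $v_i>t$, then (16) and the second bound in (14) give
$$g_t(z_i)\le C(t/v_i)^{1/(2\rho)}\le C(t/v_i)^2.$$
If $v_i\le t$, let $l'$ be the least integer with $e^{-l'}<v_i$. Then $|z_i|\ge R(e^{-l'})/2$. Since $l$ is good, the first bound in (14) gives
$$g_t(z_i)\le C+8(l'-l)\le C\big(1+\ln(t/v_i)\big).$$

Dividing (17) by $t$ now yields
$$1\le C\rho\sum_i\psi(v_ie^l),\qquad\psi(y):=\begin{cases}y\,(1+\ln(1/y)),&y\le1,\\1/y,&y>1.\end{cases}$$
The sum $\sum_{l\in\mathbb Z}\psi(ve^l)$ is bounded uniformly in $v>0$. Summing over the good levels gives $\Lambda/5\le C\rho k$, which proves part 3. □
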